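# Universality and Doubly Exponential Convergence Time of Feature-Selective MAX-VAR Canonical Correlation Analysis

Claude

*Autonomous unpublished manuscript*

**Abstract.** MAX-VAR generalized canonical correlation analysis (GCCA) extracts a common representation from several views by an eigen-decomposition. The AltMaxVar algorithm of Fu et al. also handles a feature-selective $\ell_2/\ell_1$ regularizer, for which it reduces a stationarity measure at the rate $O(1/r)$. We study how far this guarantee can be strengthened. With only two views and two components, we show that every nonempty compact real algebraic set occurs as the set of optimal subspaces, and that deciding the optimal value is complete for the existential theory of the reals. We then give instances with $L$ entities, polynomially conditioned views and a unique optimal subspace, on which AltMaxVar stays an inverse-polynomial distance from every Karush-Kuhn-Tucker (KKT) point for $2^{2^{\Omega(L)}}$ iterations. An upper bound matches this growth in the dimension. On a fixed instance, the $O(1/r)$ rate improves to $o(1/r^2)$, and the exponent 2 is best possible.

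## 1 Introduction

GCCA looks for structure shared by several descriptions of the same entities. Its MAX-VAR formulation [2] is attractive because one eigenvalue problem yields all $K$ components. Fu, Huang, Hong, Sidiropoulos and So [1] added regularizers, chiefly a sum of row norms that selects features, and proposed AltMaxVar for the resulting problem. They proved that a stationarity measure falls to $O(1/r)$ within $r$ iterations. Without nonsmooth regularization, they proved linear convergence to the optimal subspace, given an eigengap and accurate inner solves.

There is reason to hope for a similar guarantee with feature selection. Convex least squares with a row-norm penalty satisfies a Lipschitz error bound [4]. Eigenvalue problems with orthogonality constraints have Łojasiewicz exponent $1/2$, as shown by Liu, Wu and So [3], who suggested extending their analysis to other structured problems. Thus each ingredient, taken separately, gives linear convergence. A general quadratic on the sphere has exponent $3/4$ in every dimension [5]. Recent work studies piecewise linear-quadratic functions on the sphere [6] and local convergence for sparse problems with orthogonality constraints [7], [8]. For $K\ge2$, however, a sum of row norms is not piecewise linear-quadratic.

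Known lower bounds leave this case open. The oracle bounds of [9] use specially designed constraints, in a dimension that grows with the accuracy. General polynomials can be exponentially flat [10], but the regularizer of [1] is fixed and only the data can be chosen.

**Contributions** We show that the data alone can encode any system of polynomial equations, using two views and any fixed $K\ge2$. This gives a universality theorem, identifies the complexity of the problem, and yields a doubly exponential lower bound for AltMaxVar. The bound holds at every iteration and from a ball of initial points of inverse-polynomial radius.

The construction is in the spirit of the universality theorems for point configurations and linkages [11]–[13]. Multiplication by parallel lines and repeated squaring are classical devices. The distinction between a small residual and closeness to a solution is central in [14]. The new step is to realize polynomial equations exactly through the *convex* row-norm penalty, although for $K=2$ orthogonality supplies only three nonlinear constraints.

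**Notation** Norms are Euclidean or Frobenius, and $\|Q\|_{2,1}$ is the sum of the row norms. The $e_k$ are coordinate vectors, $\mathcal O_K$ is the orthogonal group, and $y\wedge w=(y_kw_l-y_lw_k)_{k<l}$. Given a size parameter $N\ge2$, we write $a\lesssim b$ if $a\le N^Cb$, and $a\approx b$ if also $b\lesssim a$. A quantity is *small* if it is at most $N^{-C}$ for a sufficiently large $C$. These exponents depend only on $K$ and, where the algorithm is involved, on its fixed parameters.

## 2 Background

Let the views $X_i\in\mathbb R^{L\times M_i}$ have full column rank, and write $x=(Q_1,\dots,Q_I,G)$ with $G\in\mathbb R^{L\times K}$. Feature-selective MAX-VAR GCCA is

$$\min_{x:\;G^TG=\mathbf I}\ F(x)=\sum_{i=1}^I\Big(\tfrac12\|X_iQ_i-G\|^2+\mu_i\|Q_i\|_{2,1}\Big).\tag{1}$$

It is invariant under $x\mapsto xO$ for $O\in\mathcal O_K$. Let $\operatorname{res}(x)$ be the distance from zero to $\partial F(x)$ plus the normal space of the constraint. Its zeros form the KKT set $\mathcal K$.

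Fix $T\ge1$ and $\bar\alpha,\gamma\in(0,1)$. An iteration of AltMaxVar takes $T$ proximal gradient steps in each $Q_i$, with step size $\alpha_i=\bar\alpha/\lambda_{\max}(X_i^TX_i)$. It then replaces $G$ by a polar factor of $\gamma\sum_iX_iQ_i/I+(1-\gamma)G$. The stationarity measure of [1] equals

$$Z^{(r+1)}=\sum_{i}\sum_{t=0}^{T-1}\alpha_i^{-2}\|Q_i^{(r,t+1)}-Q_i^{(r,t)}\|^2+\gamma^{-2}\|G^{(r+1)}-G^{(r)}\|^2 .$$

We use only the following properties:

$$F(x^{(r)})-F(x^{(r+1)})\ge aZ^{(r+1)},\qquad \|x^{(r+1)}-x^{(r)}\|+\operatorname{res}(x^{(r+1)})\le b\sqrt{Z^{(r+1)}}.\tag{2}$$

The first is the sufficient decrease in the proof of [1, Theorem 1]. The second follows from the triangle inequality and the optimality conditions of the last $Q$-step and the $G$-step. For two views with $\|X_i\|\approx1$, we have $a,b\approx1$.

Two questions remain.

1) **Structure of the Solutions**: Without regularization, the optimal subspaces form a Grassmannian, possibly a single point. How much of this simplicity survives in (1)?

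2) **Convergence of the Iterates**: How long does AltMaxVar take to come close to $\mathcal K$, as opposed to making $Z^{(r)}$ small?

## 3 Proposed Construction

Fix $K\ge2$. We encode a system $f(s)=0$ of the form

$$f_l(s)=b_l(s)-s_{j(l)}\,a_l(s),\qquad l=1,\dots,m,\quad s\in\mathbb R^n.\tag{3}$$

Here $a_l$ is linear, $b_l$ is affine, and all coefficients lie in $[-1,1]$. Put $N=n+m$.

Two rows $y+w$ and $y-w$ have total norm at least $2\|y\|$. For short $w$, equality means that $w$ is parallel to $y$, so the regularizer can test parallelism. The difficulty is the leftover term $2\|y\|$. Under the constraint on $G$, it rewards rows of unequal length. We therefore design the tests so that passing them forces all the vectors $y$ to have equal length.

### 3.1 Encoding Equations by Parallel Vectors

Define

$$d_\pm(t)=1\pm2t+2t^2,\qquad \nu_\pm(t)=(1\pm2t,\ 2t\pm2t^2).$$

Then $\|\nu_\pm\|=d_\pm$ and $d_+d_-=1+4t^4$. Consider vectors $\xi=(\xi_0,(u_j^+,u_j^-)_{j\le2n})\in\mathbb R^{8n+1}$ with $u_j^\pm\in\mathbb R^2$, and among them the family

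$$\xi_0=1,\qquad u_j^\pm=\nu_\pm(t_j)/d_\pm(t_j).\tag{4}$$

For either sign, $d_\pm$ and the entries of $\nu_\pm$ span the polynomials of degree at most two. Since $d_+$ and $d_-$ are coprime, $d_+d_-$ and the four entries of $d_\mp\nu_\pm$ form a basis of the polynomials of degree at most four. Hence each such polynomial $q$ determines a unique linear form $[q]_j$ in $(\xi_0,u_j^+,u_j^-)$ that equals $q(t_j)/(1+4t_j^4)$ on (4).

Let $\sigma_j(\xi)$ be the second entry of $u_j^+$, for $j\le n$. For small $s$, define $\xi(s)$ by (4), choosing the $t_j$ near zero so that

$$\sigma_j=s_j,\qquad u_{n+j}^+=(1,s_j)\big/\sqrt{1+s_j^2}.$$

Put $\xi^*=\xi(0)$, and define the linear forms $\phi_i=\xi_i-\xi_i^*\xi_0$ for $1\le i\le8n$.

A *test* is a pair $(A,B)$ of linear maps $\mathbb R^{8n+1}\to\mathbb R^K$. The vector $\xi$ passes it if $A\xi\wedge B\xi=0$. Identifying $\mathbb R^2$ with the first two coordinates of $\mathbb R^K$, we use four families.

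- **(T1)** $(u_j^+,[t\nu_+]_j)$, $(u_j^-,[t\nu_-]_j)$ and $(u_j^+,[t^2\nu_+]_j)$, for $j\le2n$.
- **(T2)** $(u_{n+j}^+,\ (\xi_0,\sigma_j)-u_{n+j}^+)$, for $j\le n$.
- **(T3)** $(c\xi_0,c\phi_i)$, for every $i$ and every $c$ of the form $e_k$ or $(3e_k+4e_{k+1})/5$.
- **(T4)** $(u_{n+j(l)}^+,\ (a_l(\sigma),b_l(\sigma)))$, for $l\le m$, with the constant term of $b_l$ multiplied by $\xi_0$.

Every $\xi(s)$ passes (T1)–(T3), and these tests have $B\xi^*=0$. It passes (T4) exactly when $f(s)=0$.

We also add idle tests $(A,0)$, in three steps.

1. Add $A=Uu_j^\pm$ for all $j$, both signs, and all $U=[e_k,\pm e_l]$ with $k\ne l$.
2. Give each test $K-1$ companions. For $A=c\xi_0$, take $c'\xi_0$, where the $c'$ complete $c$ to a rational orthonormal basis. For $A=Uu_j^\pm$, take $UJu_j^\pm$, with $J$ the quarter turn, and $e_k\xi_0$ for each $e_k$ orthogonal to the range of $U$.
3. Add groups $\{e_k\xi_0\}_{k\le K}$ until the number $L_0$ of tests is $K$ times a square.

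Then $L_0=O(N)$, and $\rho=\sqrt{K/L_0}$ is rational. Let $\Gamma(s)\in\mathbb R^{L_0\times K}$ have rows $\rho A_i\xi(s)$. In each group, the vectors $A_i\xi(s)$ form an orthonormal basis. Therefore every row of $\Gamma(s)$ has norm $\rho$, and $\Gamma(s)^T\Gamma(s)=\mathbf I$.

### 3.2 The Two Views

Let $\mathbf A$ and $\mathbf B$ have rows $\operatorname{vec}(A_i)$ and $\operatorname{vec}(B_i)$. Each matrix unit is one of the $A_i$, or a half-sum or half-difference of two of them. Hence $\mathbf A$ has full column rank and singular values $\approx1$. Put $H=\mathbf B\mathbf A^\dagger$.

A $K$-column matrix with columns in the range of $\mathbf A$ has rows $\Lambda(A_i)$ for a unique linear map $\Lambda$. Multiplying it by $H$ gives the rows $\Lambda(B_i)$. In particular, $H\Gamma(s)$ has rows $\rho B_i\xi(s)$.

The instance has $L=2L_0$ and parameters $R\ge1$ and $0<\mu\le\rho/2$:

$$X_1=\begin{bmatrix}\mathbf A\\0\end{bmatrix},\qquad X_2=\frac12\begin{bmatrix}\mathbf I&0\\-RH&\mathbf I\end{bmatrix}\begin{bmatrix}\mathbf I&\mathbf I\\\mathbf I&-\mathbf I\end{bmatrix},\qquad\mu_1=0,\quad\mu_2=\frac\mu2.\tag{5}$$

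Leaving the first view unregularized is also the choice made in the feature-selective word embedding experiments of [1]. Set $\kappa=1-\mu/\rho$ and $F_*=L_0(\mu\rho-\mu^2/2)$, and define

$$\bar G(s)=\begin{bmatrix}\Gamma(s)\\0\end{bmatrix},\qquad x(s)=\left(X_1^\dagger\bar G(s),\ \kappa\begin{bmatrix}\mathbf I+RH\\\mathbf I-RH\end{bmatrix}\Gamma(s),\ \bar G(s)\right).$$

Write $G_1,G_2$ for the upper and lower halves of $G$. Let $S(G)$ be the $K\times K$ submatrix of $G_1$ formed by one fixed row for each of $A=e_1\xi_0,\dots,e_K\xi_0$. Call $G$ *aligned* if $S(G)$ is symmetric. Any $G$ near $\bar G(0)\mathcal O_K$ is rotated to an aligned matrix near $\bar G(0)$ by removing the polar factor of $S(G)$.

Let $s_j(G)$ be $1/\rho$ times the second entry of a fixed row with $A=u_j^+$. Then $S(\bar G(s))=\rho\mathbf I$ and $s(\bar G(s))=s$, so $(s,O)\mapsto\bar G(s)O$ is an embedding.

Finally, let $P$ be the orthogonal projector onto the range of $X_1$, and let $P^\perp=\mathbf I-P$. For $Y$ with rows $y_i$, put $\pi(Y)=(y_i\wedge(HY)_i)_i$. The tests are rigid in the following sense.

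**Lemma 1.** *Let $G$ be feasible and aligned, with $\|G-\bar G(0)\|$ small, and let $s=s(G)$. Then*

$$\|G-\bar G(s)\|+\|f(s)\|\approx\|P^\perp G\|+\|\pi(G_1)\|.$$

The proof is in Appendix A.

### 3.3 Universality and Computational Complexity

**Theorem 1.** *There are integers $C_0,C_1,C_2$, depending only on $K$, such that for $R=N^{C_1}$ and $\mu=N^{-C_2}$ the views (5) have full column rank and singular values $\approx1$, and the following hold.*

*(a) Every feasible $x$ has $F(x)\ge F_*$. Equality implies $x=x(s)O$ with $f(s)=0$ and $O\in\mathcal O_K$.*

*(b) If $f(s)=0$ and $\|s\|\le N^{-C_0}$, then $F(x(s))=F_*$.*

*(c) If $x$ is feasible and aligned, and $\|x-x(0)\|$ and $\|f(0)\|$ are small, then with $s=s(G)$,*

$$F(x)-F_*\approx\|x-x(s)\|^2+\|f(s)\|^2.$$

The proof is in Appendix B. Parts (a) and (b) transfer the solutions of $f$ to Problem (1). Part (c) transfers its near-solutions, which govern convergence.

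Recall that $\exists\mathbb R\supseteq\mathrm{NP}$ is the class of problems reducible in polynomial time to the real solvability of polynomial systems.

**Theorem 2.** *Fix $K\ge2$ and $I=2$.*

*(a) Every nonempty compact real algebraic set is homeomorphic to the set of optimal subspaces $\mathcal R(G)$ of an instance of (1).*

*(b) Given rational data and a rational number $\tau$, deciding whether $\min F\le\tau$ is $\exists\mathbb R$-complete.*

The proof is in Appendix C. In these instances, no row of $Q_2$ vanishes at a point of value $F_*$. The hardness is thus separate from the combinatorial task of choosing features.

## 4 Convergence Properties

We first record the upper bound that follows from known tools [15], [16].

**Proposition 1.** *On every instance of (1), AltMaxVar converges to a KKT point $\bar x$. For some $\bar p=2^{O(K(L+\sum_iM_i))}$ with $\bar p>2$,*

$$\|x^{(r)}-\bar x\|=O\big(r^{-1/(\bar p-2)}\big),\qquad\min_{k\le r}Z^{(k)}=O\big(r^{-2-2/(\bar p-2)}\big).$$

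*The constants in these two rates depend on the instance and the initial point.*

The proof is in Appendix D. To show that the exponential size of $\bar p$ is necessary, apply Theorem 1 to

$$f(s)=(s_2-s_1^2,\ \dots,\ s_n-s_{n-1}^2,\ -s_n^2),\qquad n\ge2.\tag{6}$$

The data are rational, $L=O(n)$, and the minimizers form the single orbit $\mathcal X^*=x(0)\mathcal O_K$. Put $p=2^{n+1}$ and $E=F-F_*$. Let $\mathcal U$ be the set of feasible points within a small distance $N^{-C}$ of $\mathcal X^*$. On $\mathcal U$, let $\theta$ be the value of $s_1(G)$ after alignment. It vanishes on $\mathcal X^*$ and has Lipschitz constant $\lesssim1$ as a function of $G$.

**Lemma 2.** *For (6), we have $\mathcal K\cap\mathcal U=\mathcal X^*$, and on $\mathcal U$,*

$$\operatorname{dist}(x,\mathcal X^*)\lesssim|\theta|+\sqrt E,\qquad\theta^p\lesssim E\lesssim\operatorname{res}(x)^2+\theta^p.\tag{7}$$

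*Moreover, $\operatorname{res}(x)\ge c|\theta|^{p-1}$ near $\mathcal X^*$, for some $c>0$ depending on the instance.*

The proof is in Appendix E. By (7), the cost falls quickly until it reaches the level $\theta^p$. Almost no decrease is then left to pay for further movement.

**Theorem 3.** *Fix $K\ge2$, $T$, $\bar\alpha$ and $\gamma$. There is a constant $C$ such that, for each $n\ge2$, the instance built from (6) has a ball of radius at least $n^{-C}$ in its feasible set from which every run of AltMaxVar satisfies the following.*

*(a) For all $r\ge0$,*

$$\operatorname{dist}(x^{(r)},\mathcal K)\ge n^{-C}(r+1)^{-1/(p-2)},\qquad p=2^{n+1}.$$

*The same bound holds for the distance from $\mathcal R(G^{(r)})$ to the optimal subspace.*

*(b) For all $r\ge0$, both $E(x^{(r)})$ and $Z^{(r+1)}$ are at most $\max\{(1-n^{-C})^r,\,2^{-p}\}$.*

*(c) The run converges to a global minimizer, and $Z^{(r)}\ge c\,r^{-2-2/(p-2)}$ for some $c>0$ and all $r\ge1$.*

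The proof is in Appendix F. By (a), the first $2^{p-2}=2^{2^{\Omega(L)}}$ iterates stay at least $n^{-C}/2$ from every KKT point. By (b), the cost and the stationarity measure meanwhile converge linearly to exponentially many digits.

Together with Proposition 1, this determines the worst-case rates for two views and fixed $K\ge2$. Reaching distance $\varepsilon$ from $\mathcal K$ takes $(1/\varepsilon)^{2^{\Theta(L)}}$ iterations as $\varepsilon\to0$. Also, $\min_{k\le r}Z^{(k)}=o(r^{-2})$ on every instance, and no exponent above 2 holds on all instances.

**Remark 1.** The proof uses only (2), so it covers every feasible descent method that satisfies (2) with $a,b\approx1$. The condition $K\ge2$ is necessary. For $K=1$, fixing the signs of the $Q_i$ and completing the square leaves a quadratic on the sphere. The exponent $3/4$ of [5] then gives Proposition 1 with $\bar p=4$.

## 5 Conclusion and Future Work

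Adding row-norm regularization turns MAX-VAR GCCA from an eigenvalue problem into one that expresses arbitrary polynomial systems, already with two views and two components. The stationarity rate of [1] improves to exponent 2 on each instance, while the convergence exponent of the iterates can be exponentially small.

Our instances and initial points are specially chosen. Whether randomly perturbed views admit a polynomial bound on the time to approach $\mathcal K$ is left open.

## Appendix

### A. Proof of Lemma 1

Let $\pi_0$ collect the components of $\pi$ from (T1)–(T3). The map

$$\Psi(G)=\big(G^TG,\ P^\perp G,\ \pi_0(G_1),\ S(G)-S(G)^T,\ s(G)\big)$$

is polynomial of degree two, with coefficients $\lesssim1$. We claim that every direction $\dot G$ satisfies $\|\dot G\|\lesssim\epsilon$, where $\epsilon=\|\Psi'(\bar G(0))\dot G\|$. Write $\doteq$ for equality up to an error $\lesssim\epsilon$.

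Since $P^\perp\dot G\doteq0$, we may assume $\dot G=P\dot G$. Write the rows of $\dot G_1$ as $\rho\Lambda(A_i)$. As $B_i\xi^*=0$ in (T1)–(T3), differentiating $\pi_0$ gives

$$A_i\xi^*\wedge\Lambda(B_i)\doteq0\tag{8}$$

for these tests.

Define $K\times K$ matrices by $\Lambda_0c=\Lambda(c\xi_0)$ and $\Lambda_ic=\Lambda(c\phi_i)$. For $i\ge1$, (T3) gives $c\wedge\Lambda_ic\doteq0$. The choices $c=e_k$ bound the off-diagonal entries, and the other choices equate the diagonal entries. So $\Lambda_i\doteq\dot\xi_i\mathbf I$ for scalars $\dot\xi_i$. Put $\dot\xi_0=0$. Every map $A$ decomposes as

$$A=(A\xi^*)\xi_0+\sum_{i\ge1}(Ae_i)\phi_i,\tag{9}$$

so $\Lambda(A)\doteq\Lambda_0A\xi^*+A\dot\xi$ for each map occurring in a test.

For (T1), equation (8) now says that $[t^2+t^3]_j$, $[t^2-t^3]_j$ and $[t^3+t^4]_j$ are $\doteq0$ at $\dot\xi$. Also $[1+4t^4]_j(\dot\xi)=\dot\xi_0=0$. Thus $[t^k]_j(\dot\xi)\doteq0$ for $k=0,2,3,4$. The second entry of $\dot u_j^+$ is then $\doteq2[t]_j(\dot\xi)$, so (T2) gives $[t]_{n+j}(\dot\xi)\doteq[t]_j(\dot\xi)$.

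These relations determine $\dot\xi$ from $\dot s=\sigma(\dot\xi)$, and $\xi'(0)\dot s$ satisfies them exactly. Hence $\dot\xi\doteq\xi'(0)\dot s$, and

$$\dot G\doteq\bar G(0)\Lambda_0^T+\bar G'(0)\dot s.$$

Both $G^TG$ and $S(G)$ are constant along $\bar G(s)$. The first and fourth components of $\Psi$ therefore give $\Lambda_0\pm\Lambda_0^T\doteq0$. The last component then gives $\dot s\doteq0$, proving the claim.

The claim persists at a small distance from $\bar G(0)$. Since $\Psi$ is quadratic,

$$\Psi'\Big(\frac{G+\bar G(s)}2\Big)(G-\bar G(s))=\Psi(G)-\Psi(\bar G(s))=(0,P^\perp G,\pi_0(G_1),0,0).$$

Thus $\|G-\bar G(s)\|\lesssim\|P^\perp G\|+\|\pi_0(G_1)\|$. The only possibly nonzero entries of $\pi(\Gamma(s))$ are $\rho^2f_l(s)/(1+s_{j(l)}^2)^{1/2}$. Both directions of the lemma now follow from the local Lipschitz continuity of $\pi$. ∎

### B. Proof of Theorem 1

Until $R$ and $\mu$ are fixed, the implicit constants do not depend on them.

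*An exact identity.* Write $Q_2=[Y+W;\,Y-W]$, so that $X_2Q_2=[Y;\,W-RHY]$. Let $g_i=\|g_i\|\hat g_i$ be the rows of $G_1$, with $\hat g_i$ a unit vector, and let $Y^\circ$ have rows $g_i-\mu\hat g_i$. Define the nonnegative quantities

$$
\begin{aligned}
D&=\tfrac12\big(\|X_1Q_1-PG\|^2+\|P^\perp G\|^2+\|Y-Y^\circ\|^2+\|W-RHY-G_2\|^2\big),\\
\Delta&=\sum_i\big(\tfrac12\|y_i+w_i\|+\tfrac12\|y_i-w_i\|-\|y_i\|\big),\\
\Theta&=\sum_i(\|y_i\|-\langle y_i,\hat g_i\rangle),\qquad\eta^2=\sum_i(\|g_i\|-\rho)^2.
\end{aligned}
$$

Completing the square row by row gives

$$\tfrac12\|Y-G_1\|^2+\mu\|Y\|_{2,1}=\tfrac12\|Y-Y^\circ\|^2+\mu\Theta+\mu\|G_1\|_{2,1}-L_0\mu^2/2.$$

Since $\|G\|^2=L_0\rho^2$, we also have $\|G_1\|_{2,1}=L_0\rho-(\|G_2\|^2+\eta^2)/(2\rho)$. Therefore

$$F-F_*=D+\mu\Theta+\mu\Delta-\frac{\mu}{2\rho}\big(\|G_2\|^2+\eta^2\big).\tag{10}$$

*Localization.* Suppose $F\le F_*+\mu$. Then (10) gives $D\lesssim\mu$ and $\Delta\lesssim1$, so $\|Y-G_1\|\lesssim\sqrt\mu$. The $i$th term of $\Delta$ is at least $\|w_i\|-\|y_i\|$. Hence $\|W\|\lesssim1$ and $\|HY\|\lesssim1/R$. Consequently,

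$$\|HG_1\|+\|P^\perp G\|\lesssim\epsilon:=1/R+\sqrt\mu.$$

Write the upper rows of $PG$ as $\Lambda(A_i)$. By (T3), $\|\Lambda(e_k\phi_i)\|\lesssim\epsilon$. By (9), $\|G-\bar G(0)V\|\lesssim\epsilon$ for some $K\times K$ matrix $V$. Since $G^TG=\mathbf I$, we may take $V$ orthogonal. For small $\epsilon$, we can therefore rotate $x$ so that Lemma 1 applies. In particular, $\|y_i\|\approx1$ for all $i$.

*Absorbing the negative term.* For a unit vector $u$ and any $v$,

$$(\|v\|-\langle v,u\rangle)(\|v\|+\langle v,u\rangle)=\|u\wedge v\|^2.\tag{11}$$

Taking $u=y_i/\|y_i\|$ and $v=y_i\pm w_i$ yields $\sum_i\|y_i\wedge w_i\|^2\lesssim\Delta$. Since $\|G_2\|\le\|P^\perp G\|$, we have $\|W-RHY\|\lesssim\sqrt D$. Thus

$$\|\pi(Y)\|\lesssim(\sqrt\Delta+\sqrt D)/R.$$

Next, $\|Y^\circ-\kappa G_1\|=\mu\eta/\rho$, the map $\pi$ is homogeneous of degree two, and $\kappa\ge1/2$. With Lemma 1 and $\eta\le\|G-\bar G(s)\|$, this gives

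$$\eta+\|\pi(G_1)\|\lesssim\sqrt D+\sqrt\Delta/R+\mu\eta.$$

For small $\mu$, the term $\mu\eta$ is absorbed on the left. The negative term of (10) then has magnitude $\lesssim\mu(D+\Delta/R^2)$. Fix $C_1,C_2$ so large that this magnitude is at most $(D+\mu\Delta)/2$. From now on $R,\mu\approx1$, so the singular values of both views are $\approx1$. We obtain

$$F-F_*\ge\tfrac12(D+\mu\Delta)\gtrsim D+\|\pi(G_1)\|^2\gtrsim\|x-x(s)\|^2+\|f(s)\|^2.\tag{12}$$

In the last step, Lemma 1 controls $G-\bar G(s)$ and $f(s)$, and $D$ then controls the deviations of $Q_1$, $Y$ and $W$ in turn. This proves (a).

*Parts (b) and (c).* At $x(s)$, the quantities $D,\Theta,\eta,G_2$ vanish, and

$$y_i=\kappa\rho A_i\xi(s),\qquad w_i=R\kappa\rho B_i\xi(s).$$

If $f(s)=0$, these vectors are parallel. Moreover $\|B_i\xi(s)\|\lesssim\|s\|$, since in (T4) this vector equals $a_l(s)(1,s_{j(l)})$. For small $s$ we get $\|w_i\|\le\|y_i\|$, hence $\Delta=0$. This proves (b).

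Under the hypotheses of (c), $\|w_i\|\le\|y_i\|/2$ and $\langle y_i,\hat g_i\rangle>0$. By (11), $\Theta\lesssim D$ and $\Delta\lesssim\sum_i\|y_i\wedge w_i\|^2$. Comparison with $x(s)$ bounds $D$ and this sum by $N^C(\|x-x(s)\|^2+\|f(s)\|^2)$. So (10) gives the upper bound in (c). In particular $F\le F_*+\mu$, and (12) gives the lower bound. ∎

### C. Proof of Theorem 2

Introduce variables for the monomials of a polynomial system, one multiplication at a time, and normalize the coefficients. This gives a system (3) with a homeomorphic zero set. Replacing $f(s)$ by $\delta^2f(s/\delta)$, with $0<\delta\le1$, scales the zero set by $\delta$ and preserves the form (3), the coefficient bound and $N$. A compact zero set can thus be placed in the ball of radius $N^{-C_0}$. Theorem 1 and the embedding $(s,O)\mapsto\bar G(s)O$ give (a).

For (b), membership follows by introducing a variable for each row norm. For hardness, we use the result of [13] that deciding whether rational polynomials of degree at most two have a common zero in the closed unit ball is $\exists\mathbb R$-complete. Add a slack variable and the equation of the unit sphere, and introduce variables for the pairwise products. All zeros now have norm at most 2.

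Rescale with $\delta=N^{-C_0}/2$ and construct (5). The data and $F_*$ are rational and computable in polynomial time. The minimum of $F$ is attained because the views have full column rank. By Theorem 1, it is at most $F_*$ exactly when the system has a zero. ∎

### D. Proof of Proposition 1

D'Acunto and Kurdyka [15] proved that a polynomial $q$ of degree $d\ge2$ in $k$ variables satisfies, near any point $\bar y$,

$$\|\nabla q\|\ge c|q-q(\bar y)|^{1-1/\bar p},\qquad\bar p=d(3d-3)^{k-1}.$$

Fix the set of nonzero rows of the $Q_i$, and write each such row as $\tau_ju_j$ with $\tau_j>0$ and $\|u_j\|=1$. Then $F$ becomes a polynomial of degree at most four in $(\tau,u,G)$, subject to regular quadratic constraints. Its Lagrangian has degree at most four and $O(K(L+\sum_iM_i))$ variables.

At the least squares multipliers, which are continuous in $(\tau,u,G)$, the Lagrangian equals $F$ and its gradient is $O(\operatorname{res}(x))$ on bounded sets. The lifts of a given point, allowing $\tau_j=0$, form a compact set, and there are finitely many supports. Hence, near every feasible $\bar x$,

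$$\operatorname{res}(x)\ge c|F(x)-F(\bar x)|^{1-1/\bar p},$$

with $\bar p$ as stated.

The rest is the standard argument of [16]. The iterates are bounded, and $F$ has one value $\bar F$ on their compact limit set. Put $E_r=F(x^{(r)})-\bar F$ and $\zeta_r=\sqrt{Z^{(r+1)}}$. If some $E_r$ is zero, the sequence stops. Otherwise $E_r^{1-1/\bar p}\le C\zeta_{r-1}$ for large $r$, and (2) and concavity give

$$E_{r-1}-E_r\ge cE_r^{2-2/\bar p},\qquad 2\zeta_r\le\zeta_{r-1}+C\big(E_r^{1/\bar p}-E_{r+1}^{1/\bar p}\big).$$

The first inequality yields $E_r=O(r^{-\bar p/(\bar p-2)})$. Summing the second yields $\sum_{k\ge r}\zeta_k=O(E_{r-1}^{1/\bar p})$, which proves convergence and the distance bound. The limit lies in $\mathcal K$ by (2). Finally, $\min_{r<k\le2r}Z^{(k)}\le E_r/(ar)$. ∎

### E. Proof of Lemma 2

By invariance, it suffices to consider aligned points near $x(0)$. Let $G'$ consist of the rows of $G$ outside $S(G)$. Then $S(G)=(\mathbf I-G'^TG')^{1/2}$, so $(Q_1,Q_2,G')$ are free coordinates, and they include $\rho s$. Let $w$ be the remaining coordinates of $x-x(s)$. Then $(s,w)$ is a chart, with $\|w\|\approx\|x-x(s)\|$.

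Apply this to each system $f+c$, where $c\in\mathbb R^n$ is small. The numbers $R,\mu,F_*$ do not change, and $H$ is affine in $c$. Let $\Phi(s,w,\varphi)$ be the value of $F-F_*$ at $(s,w)$ for $c=\varphi-f(s)$. This function is analytic, with derivatives up to order three $\lesssim1$. With $z=(w,\varphi)$, Theorem 1(c) says that $\Phi\approx\|z\|^2$. Taylor's theorem then gives, on a small ball,

$$\|\nabla_s\Phi\|\lesssim\|z\|^2,\qquad\|\nabla_z\Phi\|\lesssim\|z\|,\qquad\langle z,\nabla_z\Phi\rangle\gtrsim\|z\|^2.\tag{13}$$

For the original instance, $\varphi=f(s)$, $E=\Phi(s,w,f(s))$ and $\theta=s_1$.

*The inequalities (7).* Put $v=(w,f_1,\dots,f_{n-1})$. Squaring is a contraction on $[-1/4,1/4]$, so $|s_j-\theta^{2^{j-1}}|\le2\|v\|$ for all $j$. It follows that

$$E\approx\|v\|^2+\theta^p,\tag{14}$$

which gives the first two inequalities of (7).

Let $\lambda=\nabla_\varphi\Phi$, $\lambda_0=0$ and $g=\operatorname{res}(x)$. The chain rule and (13) give

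$$\|\nabla_w\Phi\|\lesssim g,\qquad|\lambda_{j-1}-2s_j\lambda_j|\lesssim g+\|z\|^2\quad(1\le j\le n).\tag{15}$$

Hence $|\lambda_j|\lesssim g+|s_n|\|z\|+\|z\|^2$ for $j<n$. Insert this in the last inequality of (13), use $|f_n|=s_n^2$, and absorb the small terms. We get

$$\|z\|\lesssim g+s_n^2.\tag{16}$$

Since $s_n^2\le2\theta^{p/2}+8\|z\|^2$, the last inequality of (7) follows.

*No other KKT points.* Suppose $g=0$ and $z\ne0$. Then (16) gives $\|z\|\lesssim s_n^2$, so $s_n\ne0$. The bounds on $\lambda_j$ for $j<n$, together with (13), give $|\lambda_n|\gtrsim\|z\|$. Unrolling (15) down to $\lambda_0=0$ yields $|\lambda_n|\prod_j|2s_j|\lesssim\|z\|^2$. Therefore

$$\prod_{j=1}^n|2s_j|\lesssim s_n^2.$$

On the other hand, $|f_j|\le\|z\|\le|s_n|/2$. Downward induction on $j<n$ gives $s_j^2\ge|s_{j+1}|/2$ and $|s_j|\ge|s_{j+1}|$. Thus $|2s_j|\ge|s_{j+1}|/|s_j|$, and the product is at least $2s_n^2/|s_1|$. This forces $1\lesssim|s_1|$, which is impossible if the radius of $\mathcal U$ is small. So a KKT point has $z=0$, hence $s=0$ and $w=0$.

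*The residual bound.* The pair $(\theta,v)$ is an analytic chart. By (14) and the Morse lemma with a parameter, $E=\tilde\theta^p+\|\tilde v\|^2$ in suitable analytic coordinates near zero. Hence $\operatorname{res}(x)\ge c'E^{1-1/p}\ge c|\theta|^{p-1}$ there. ∎

### F. Proof of Theorem 3

Write $E_r,\theta_r$ for the values at $x^{(r)}$. Since $E\ge0$ everywhere, (2) gives $\|x^{(r+1)}-x^{(r)}\|\lesssim\sqrt{E_r}$.

*One stage.* Suppose that $x^{(q)}\in\mathcal U$, that $t=\theta_q>0$ is small, and that $E_q\le t^3$. Let $q'$ be the first later index with $|\theta_{q'}-t|>t/2$, or $q'=\infty$ if there is none. All later steps have length $\lesssim t^{3/2}$. By (7) and induction, the iterates through $q'$ lie within distance $\lesssim t$ of $\mathcal X^*$, hence in $\mathcal U$, and have $\theta_r\in[t/4,2t]$.

Put $\bar E=N^C(2t)^p$ with $C$ sufficiently large. If $q<r\le q'$ and $E_r>\bar E$, then (7) and (2) give

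$$E_r\lesssim\operatorname{res}(x^{(r)})^2\lesssim E_{r-1}-E_r.\tag{17}$$

So $E_r$ decreases geometrically, with ratio $1-N^{-O(1)}$, until it is at most $\bar E$. The total movement in this period is $\lesssim t^{3/2}$, and changes $\theta$ by at most $t/4$. The level $\bar E$ is therefore reached before $q'$.

If $q'$ is finite, the remaining steps must change $\theta$ by at least $t/4$. Their squared lengths sum to $\lesssim\bar E$, so the Cauchy–Schwarz inequality gives

$$q'-q\gtrsim t^2/\bar E\gtrsim(2t)^{2-p}.\tag{18}$$

Also $E_{q'}\le\bar E\le(t/4)^3\le\theta_{q'}^3$.

*Chaining the stages.* Choose a small $\tau=N^{-C}$ and put $s^\circ=(\tau,\tau^2,\tau^4,\dots)$. Start at any feasible point within $\tau^2$ of $x(s^\circ)$. Then $\theta_0\in[\tau/2,2\tau]$, and (14) gives $E_0\lesssim\tau^4$, so $E_0\le\theta_0^3$.

After the first stage, $E_r\lesssim(4\tau)^p$. By (7), every later stage starts with $\theta\lesssim\tau$, with one common implicit constant. For small $\tau$, the one-stage argument therefore applies repeatedly. In particular, all iterates stay within half the radius of $\mathcal U$ from $\mathcal X^*$.

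In the first stage, $\theta_r\ge\tau/4$. In any later stage, $\theta_r\ge t/8$, where $t$ started the preceding stage, so (18) gives $r\gtrsim(16\theta_r)^{2-p}$. In both cases,

$$\theta_r\gtrsim(r+1)^{-1/(p-2)}.\tag{19}$$

Since $\mathcal K\cap\mathcal U=\mathcal X^*$, and $\theta$ is Lipschitz and vanishes on $\mathcal X^*$, this proves the first claim of (a). The second follows because $\min_O\|G-\bar G(0)O\|$ is at most $\sqrt{2K}$ times the subspace distance.

Part (b) follows from (17) in the first stage, the monotonicity of $E_r$, and $Z^{(r+1)}\lesssim E_r$, once $\tau$ is small enough.

For (c), Proposition 1 gives a limit in $\mathcal K\cap\mathcal U=\mathcal X^*$. The last assertion of Lemma 2, together with (2) and (19), gives the bound on $Z^{(r)}$ for large $r$. No iterate is a KKT point, so every $Z^{(r)}$ is positive, and decreasing $c$ covers the remaining indices. ∎

## References

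[1] X. Fu, K. Huang, M. Hong, N. D. Sidiropoulos, and A. M.-C. So, "Scalable and flexible multiview MAX-VAR canonical correlation analysis," arXiv:1605.09459, 2016.

[2] J. R. Kettenring, "Canonical analysis of several sets of variables," *Biometrika*, vol. 58, 1971.

[3] H. Liu, W. Wu, and A. M.-C. So, "Quadratic optimization with orthogonality constraints: Explicit Łojasiewicz exponent and linear convergence of line-search methods," arXiv:1510.01025, 2015.

[4] P. Tseng, "Approximation accuracy, gradient methods, and error bound for structured convex optimization," *Math. Program.*, vol. 125, 2010.

[5] B. Gao, X. Liu, X. Chen, and Y. Yuan, "On the Łojasiewicz exponent of the quadratic sphere constrained optimization problem," arXiv:1611.08781, 2016.

[6] Y. Chen, S. Pan, and A. Qi, "Explicit KL exponents for PLQ functions on the sphere," arXiv:2611.32392, 2026.

[7] S. Chen and W. Huang, "From manifold identification to Newton acceleration on intersections: Sparse Stiefel optimization," arXiv:2607.12877, 2026.

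[8] O. Shams Solari, "Polar ascent for sparse PCA on the Stiefel manifold: Exact models, finite identification and local rates," arXiv:2610.25721, 2026.

[9] H. Hamaguchi, N. Marumo, and A. Takeda, "The $\Omega(\varepsilon^{-2})$ complexity barrier for nonconvex constrained optimization despite higher-order smoothness," arXiv:2612.32206, 2026.

[10] J. Kollár, "An effective Łojasiewicz inequality for real polynomials," *Period. Math. Hungar.*, vol. 38, 1999.

[11] N. E. Mnëv, "The universality theorems on the classification problem of configuration varieties and convex polytopes varieties," *Lecture Notes in Math.*, vol. 1346, 1988.

[12] M. Kapovich and J. J. Millson, "Universality theorems for configuration spaces of planar linkages," *Topology*, vol. 41, 2002.

[13] M. Schaefer, "Realizability of graphs and linkages," in *Thirty Essays on Geometric Graph Theory*, Springer, 2013.

[14] K. Etessami and M. Yannakakis, "On the complexity of Nash equilibria and other fixed points," *SIAM J. Comput.*, vol. 39, 2010.

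[15] D. D'Acunto and K. Kurdyka, "Explicit bounds for the Łojasiewicz exponent in the gradient inequality for polynomials," *Ann. Polon. Math.*, vol. 87, 2005.

[16] H. Attouch and J. Bolte, "On the convergence of the proximal algorithm for nonsmooth functions involving analytic features," *Math. Program.*, vol. 116, 2009.
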